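# Sequential Causal Imitation Learning with Cumulative Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

"A liar needs a good memory," the saying goes, since every listener must hear a coherent story. Different listeners, however, need not hear the same one. An imitator judged by a sum of rewards is in this position, because each reward sees only part of the episode. For a single reward, the sequential π-backdoor (Kumor et al., 2021) determines when an expert with hidden information can be imitated, and behavior cloning then suffices. We solve the problem for any number of latent rewards, in arbitrary causal diagrams. We give a necessary and sufficient graphical criterion for imitation from demonstrations, and a second one for imitation from demonstrations and reward-free interaction. Both reduce to the sequential π-backdoor when there is one reward. In general, cloning is incomplete, interaction is strictly more powerful, and deciding imitability is NP-complete. One family of policies always suffices: these policies simulate the expert on latent variables resampled from suitably chosen posteriors.

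## 1 Introduction

Demonstrations let an agent learn a task whose rewards it cannot observe. Behavior cloning copies the expert's conditional action distributions [8]. Adversarial imitation interacts with the environment until statistics of the agent's behavior match the expert's [9]. Either can fail when the expert acts on information that the imitator lacks.

Causal imitation learning uses a causal diagram to determine when this mismatch can be overcome. Complete criteria are known for one action [2] and for a sequence of actions [1]. Both concern a single reward, which may be any function of its parents. The usual objective in sequential decision-making is instead a sum $Y_1+\dots+Y_m$ of local rewards, and this changes the answer.

For concreteness, suppose a pilot sets a heading $X_1$, receives a weather report $Z$, and sets another heading $X_2$. Reward $Y_1$ depends on $(X_1,X_2)$, and $Y_2$ on $(Z,X_2)$. Three independent cues go unrecorded:

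$$X_1\leftarrow U_1\to X_2,\qquad Z\leftarrow U_2\to X_2,\qquad X_1\leftarrow U_3\to Z. \tag{1}$$

If the rewards are merged into one node, the diagram is not imitable, since the imitator cannot correlate $X_1$ with the later report.

Cloning also fails for the sum. Let the cues be fair bits, and set

$$X_1=U_1\lor U_3,\quad Z=U_2\lor U_3,\quad X_2=U_1\land U_2,$$
$$Y_1=X_2(2X_1-1),\quad Y_2=X_2(2Z-1).$$

The expert earns $1/2$ on average. After cloning $P(X_1)$, the rules $P(X_2)$, $P(X_2|X_1)$, $P(X_2|Z)$ and $P(X_2|X_1,Z)$ earn $1/4$, $3/8$, $3/8$ and $9/20$.

Yet perfect imitation is possible in every model of this diagram. The imitator invents $U_1'$ and $U_3'$ and computes $X_1$ from them. After seeing $Z$, it draws $U_2'\sim P(U_2|Z)$ and computes $X_2$ from $U_1'$ and $U_2'$. The trajectory may have the wrong distribution, but each reward has the right one.

Work since [1] has treated inverse reinforcement learning [3], Markov decision processes [4], context-specific independence [5] and long horizons [6]; see [7] for an overview. Interaction is known to help when a hidden context can eventually be inferred [10]. Additive payoffs have also been studied in the comparison of given statistical experiments [11]. To our knowledge, none of this work characterizes the diagrams in which a cumulative reward can be imitated.

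Our contributions are as follows.

1. We give graphical criteria for imitation with and without interaction, together with the imitating policies (Theorem 1).
2. We show that deciding either criterion is NP-complete (Theorem 2).
3. We prove both criteria necessary. When one fails, the corresponding imitator can be made to miss some reward almost always, while the expert almost never does (Theorem 3).

Several ingredients come from other areas. Copying nodes resembles causal inflation [12] and the graph homomorphisms of [14]. Posterior resampling is the copy construction of Zhang and Yeung [13]. The necessity proof uses random tables in the style of Feige, Kilian and Naor [15], and the array lookup of [1]. Its cyclic case was suggested by encryption cycles [16].

### 1.1 Preliminaries

A causal diagram $\mathcal G$ is a directed acyclic graph with three kinds of nodes:

- observed variables $\mathbf O$, divided into actions $\mathbf X$ and observations $\mathbf Z$, in a fixed topological *temporal order*;
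- unobserved real-valued rewards $Y_1,\dots,Y_m$, which have no children and come last;
- independent unobserved roots, called *latents*.

Every non-latent node has a private latent parent, omitted in examples. The notations $pa$ and $An$ refer to non-latent nodes, and $An(S)$ includes $S$. We write $\mathbf U(S)$ for the latent parents of $S$. A structural causal model (SCM) $M$ specifies finite domains, laws for the latents, and equations $V=f^M_V(pa(V),\mathbf U(V))$.

Taking latents to be roots loses no generality [17]. Replace each other latent variable by its noise term, and replace directed paths through latent variables by arrows. Substituting equations, or conversely letting latent variables forward their inputs, preserves the outcome of every policy.

Two nodes are *adjacent* if they share a latent parent. "Connected" refers to this adjacency, and the connected components of a set are its *c-components*. For a set $D$ and values $v$, define the c-factor [18]

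$$q^M_D(v)=P^M\big(f^M_V(v_{pa(V)},\mathbf U(V))=v_V\text{ for all }V\in D\big).$$

It is the product of the c-factors of the c-components of $D$.

A *policy* chooses each action using everything observed earlier. We allow private random memory. Conditioning on the observed history converts such a policy into ordinary stochastic decision rules with the same effect.

## 2 Causal Imitation of Cumulative Rewards

**Definition 1.** A policy $\pi$ *imitates* in $M$ if $P^M(Y_j|do(\pi))=P^M(Y_j)$ for every $j$.

- $\mathcal G$ is *imitable offline* if, for every $M$, one policy imitates in all SCMs that agree with $M$ on $P(\mathbf O)$.
- $\mathcal G$ is *imitable online* if, for every $M$, one policy imitates in all SCMs that agree with $M$ on $P(\mathbf O)$ and on $P(\mathbf Z|do(\mathbf x))$ for all $\mathbf x$.

For $m=1$, offline imitability is the notion of [1]. The online notion adds the information available from unlimited reward-free interaction. Either guarantees the expert's expected total reward. Theorem 3 will show that asking only for at least this total gives the same two classes of diagrams.

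Merging the rewards is too pessimistic, as (1) shows. Checking them one at a time is too optimistic. Replace the three cues in (1) by one common fair bit $U$. Each reward is imitable by itself. But if $X_1=Z=X_2=U$, and the rewards indicate $X_1=X_2$ and $X_2=Z$, the expert earns $2$ and no policy earns more than $3/2$. The two diagrams have the same bidirected edges, so even those edges do not determine imitability.

### 2.1 Resampling Criteria for Causal Imitation

Our imitator maintains, for each reward, a history that explains the reward's inputs. It first decides which variables in that history take their actual values.

**Definition 2.** A *commitment* is a tuple $R=(R_1,\dots,R_m)$ such that $Y_j\in R_j\subseteq An(Y_j)$ and $R_j$ contains the parents of each of its non-action members.

Its *unfolding* $\mathcal H_R$ starts from disjoint copies of the subgraphs on $An(Y_1),\dots,An(Y_m)$. For all $j,k$, it glues subgraphs $j$ and $k$ along $An(R_j\cap R_k)$. Latents are not copied: each node keeps the latent parents of its original. The copy of $V\in R_j$ in subgraph $j$ is *real*. All remaining nodes are *imagined*.

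Each variable has at most one real copy, and the ancestors of each reward form the same graph in $\mathcal H_R$ as in $\mathcal G$. Real non-actions, including rewards, are *environment nodes*. Their parents are real. Real actions and imagined nodes are *simulated nodes*.

Real nodes keep their places in the temporal order. An imagined node is placed just before the first real action descending from it, with ties broken topologically. Such an action exists because environment nodes have real parents.

The imitator next decides how to obtain the latent inputs of simulated nodes.

**Definition 3.** A *slot* $a$ is a pair consisting of a simulated node and one of its latent parents, $U_a$. A *context* for $a$ is a set $C_a$ of environment nodes that is either empty, or connected with $U_a\in\mathbf U(C_a)$. It is *on time* if all its nodes precede the slot's node. A *plan* is a commitment together with a context for every slot.

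An on-time plan and an SCM $M'$ define a **resampling policy**:

1. At the start, draw a sample $\xi_\emptyset$ of all latents from $M'$.
2. For each distinct nonempty context $C$, once $C$ has been observed, draw one sample $\xi_C$ of $\mathbf U(C)$ with probability
$$K_C(\xi|v)=\frac{P^{M'}(\xi)\prod_{V\in C}\mathbf 1[f^{M'}_V(v_{pa(V)},\xi)=v_V]}{q^{M'}_C(v)}. \tag{2}$$
If the denominator is zero, draw from the prior.
3. Compute each simulated node by its equation in $M'$, with slot $a$ reading $U_a$ from $\xi_{C_a}$. Play the real actions. Actions with no real copy are arbitrary.

A posterior sample can be exchanged for the true latents if nothing else of interest reads those latents. The following test performs these exchanges one at a time.

**Definition 4 (release test for $Y_j$).** Initially, all slots with nonempty contexts are *pending*. The *relevant* nodes form the smallest set that contains $Y_j$, is closed under parents, and contains the context of every pending slot at a relevant node. A slot is relevant if its node is. A *leak* of a context $C$ is either

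- a relevant environment node outside $C$ that is adjacent to $C$, or
- a relevant, already released slot $b$ with $U_b\in\mathbf U(C)$.

A step chooses a relevant pending slot whose context $C$ has no leak, *releases* all slots with context $C$, and recomputes relevance. The test is passed if some sequence of steps achieves both of the following:

1. No relevant slot is pending.
2. For every relevant slot $a$ with empty context, $U_a$ is neither a parent of a relevant environment node nor the latent of a relevant released slot.

An offline imitator must also be able to learn the posteriors in (2) from demonstrations. For a set $A$ of nodes, link two latents if they have a common environment child in $A$. Call the connected classes of latents the *blocks* of $A$.

**Definition 5.** A plan is **valid** if it is on time and passes the release test for every reward.

It is **grounded** if the following holds for every nonempty context $C$ and every block of $A=An(C)$. All slots at nodes of $A$ whose latents lie in the block have the same context, and this context contains every environment child of the block in $A$. Blocks with no such slots impose no condition.

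**Theorem 1.** *If $\mathcal G$ has a valid plan, it is imitable online. If it has a valid grounded plan, it is imitable offline. In either case, the resampling policy built from any SCM $M'$ that agrees with the available distributions imitates.*

Thus the imitator does not need to identify the latent model. The proof is in Appendix A.

In diagram (1), give the slot $(X_2,U_2)$ the context $\{Z\}$ and leave the other contexts empty. In the test for $Y_1$, releasing $\{Z\}$ makes $Z$ irrelevant, so the invented $U_3'$ causes no conflict. In the test for $Y_2$, the action $X_1$ is never relevant. The plan is valid and grounded, and it gives the policy of the introduction.

## 3 Finding Valid Plans

With one reward, all nodes remain relevant throughout the test. In a valid plan, each nonempty context is therefore a whole c-component of the environment nodes. Every slot whose latent is a parent of that component must use it as its context. Hence every valid plan is grounded.

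By Theorems 1 and 3, online and offline imitability coincide for $m=1$. By [1], both are then equivalent to the existence of a sequential π-backdoor, and are decidable in polynomial time.

Several rewards introduce choices. If two relevant contexts share a latent, the one released first must contain the other. Either context might be enlarged to achieve this, and each enlargement can create leaks for other rewards.

**Theorem 2.** *Deciding online imitability and deciding offline imitability are both NP-complete. They remain so when all observations precede all actions and there are no arrows between observed variables.*

Appendix B gives the reduction.

## 4 Necessity of the Resampling Criteria

A general policy can probe the environment, switch between plans during an episode, or follow no plan at all. Our main result shows that this freedom makes no further diagram imitable.

**Theorem 3.** *Let $\varepsilon>0$.*

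1. *If $\mathcal G$ has no valid plan, it has an SCM with rewards in $\{0,1\}$ in which the expert collects all $m$ rewards with probability at least $1-\varepsilon$, while every policy does so with probability at most $\varepsilon$.*
2. *If $\mathcal G$ has no valid grounded plan, the same bounds hold on average over a distribution on finitely many SCMs that share one $P(\mathbf O)$.*

The expected total rewards then differ by at least $1-(m+1)\varepsilon$. Together with Theorem 1, this gives the full characterization.

**Corollary.** *$\mathcal G$ is imitable offline if and only if it has a valid grounded plan. Moreover, the following are equivalent:*

- *$\mathcal G$ has a valid plan.*
- *$\mathcal G$ is imitable online.*
- *In every SCM, some policy attains at least the expert's expected total reward.*

The proof, in Appendix C, is an induction on plans. We temporarily let each context display a menu of values from which its slot must choose. If the context arrives late, the imitator has to guess a secret.

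If the release test gets stuck, we construct a reward that catches the imitator unless some slot also obeys the menu of a larger context. The construction reveals nothing useful beyond that larger menu. Contexts cannot grow forever, so the imitator is eventually left guessing. A second induction handles the choice of commitment.

## 5 Examples

The table compares the criteria on three diagrams.

| Diagram | Rewards merged | Each reward alone | Offline | Online |
|---|---|---|---|---|
| Diagram (1) | no | yes | yes | yes |
| Diagram (1) with one common cue | no | yes | no | no |
| Diagram (3) | no | yes | no | yes |

The last diagram has temporal order $X_1,Z_1,Z_2,X_2$ and arrows

$$U_1\to X_1,Z_1;\qquad U_2\to Z_1,Z_2;\qquad U_3\to Z_1,X_2;\qquad X_1\to Z_2. \tag{3}$$

Reward $Y_i$ has parents $Z_i$ and $X_2$, for $i=1,2$. There is only one commitment.

The test for $Y_1$ forces the context of $(X_2,U_3)$ to contain $Z_1$. The test for $Y_2$ then forces it to contain $Z_2$. With all other contexts empty, this plan is valid. Groundedness would require the context of $(X_1,U_1)$ to contain $Z_1$, which arrives too late. Interaction is therefore necessary here, even though it reveals no rewards.

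## 6 Limitations & Societal Impact

Our results assume a known diagram, finite domains and exact distributions. They give no bounds on sample size or on the cost of fitting $M'$, and the adversarial models have very large domains.

As in [1], we do not assume that $P(\mathbf O)$ is positive. That assumption could enlarge the offline class. It cannot enlarge the online class, since the gap in Theorem 3(1) survives a small amount of noise.

The results also bear on impersonation. Separate checks of an agent's behavior may all be fooled even when one joint check would expose it. The release test identifies the systems of checks that can always be fooled.

## 7 Conclusion

When performance is a sum of rewards, choosing covariates for cloning is no longer enough. The imitator may need a different explanation of its behavior for each reward. We have characterized when such explanations can be maintained together, and when they can be learned from demonstrations alone.

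## Appendix A. Proof of Theorem 1

**Lemma A.** *Let $D\subseteq\mathbf O$ satisfy $q^M_D=q^{M'}_D$. Suppose that, at $v$, each c-component of $D$ has a positive c-factor in at least one of the two models. Then each has the same c-factor at $v$ in both models.*

*Proof.* Add the nodes of $D$ in temporal order, keeping one factor for the current part of each c-component. The product of these factors is a marginal of $q_D$, so it agrees in the two models. Suppose the factors agree so far. They are positive, since adding nodes cannot increase a c-factor. The next node changes only one factor, so that factor also agrees. ∎

Let $M$ be the true model. Fix a reward $Y_j$ and a successful release sequence. At any stage, a *hybrid* is a process on the relevant nodes of the following form.

- Each latent is labeled $M$ or $M'$, and has that model's law.
- All latent parents of a relevant environment node have one label, and the node uses that model's equation.
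- Simulated nodes use the equations of $M'$. Relevant released slots read the latents themselves, which must be labeled $M'$. Other slots read their samples.

Before any release, labeling everything $M$ gives the actual process under our policy.

**Claim.** *On every positive-probability run of any hybrid, $q^M_C=q^{M'}_C>0$ for the context $C$ of each relevant pending slot.*

*Proof.* Put $A=An(C)$. The slot's node is an ancestor of some reward, so $C$ is released in that reward's test. All of $A$ is relevant at that step. Thus $C$ is a c-component of the environment nodes of $A$.

*Online case.* Let $D$ be this set of environment nodes. It contains the non-action parents of its members, so $q_D$ is a marginal of $P(\mathbf Z|do(\mathbf x))$. The run witnesses that each c-component of $D$ has a positive factor in one model. Apply Lemma A.

*Offline case.* Induct on the time of the last node of $C$. We assign a model and latent values to each block of $A$.

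If no slot in $A$ uses the block, take its label and values from the run. Otherwise, by groundedness, all those slots read one vector of latents, and their context contains the block's environment children in $A$. This vector reproduces those children under $M'$. For a released context this holds by construction. For a pending context it follows from (2) and the induction hypothesis. For an empty context there are no such children. Assign this vector and $M'$ to the block.

Every node of $A$ now satisfies its equation. If a variable has several copies in $A$, one is simulated, so all use $M'$ and the same latent values. By induction along the arrows, the copies agree. We obtain values on $D=An_{\mathcal G}(C)$ at which each c-component has a positive factor in one model.

No slot in $A$ uses a latent of $C$. Otherwise groundedness would put all of $C$ in its context, and that context would be late. Hence $C$ is a c-component of $D$. Since $q_D$ is a marginal of $P(\mathbf O)$, Lemma A applies. ∎

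Now consider a step that releases $C$. There is no leak, so only the nodes of $C$ read the true latents $\mathbf U(C)$. Summing out these latents contributes $q^M_C$ or $q^{M'}_C$ to the probability of a run, according to their label.

Relabel them $M'$. By the claim, applied before and after relabeling, the two resulting probabilities agree whenever either is positive. By (2),

$$q^{M'}_C(v)\,K_C(\xi|v)=P^{M'}(\xi)\prod_{V\in C}\mathbf 1[f^{M'}_V(v_{pa(V)},\xi)=v_V].$$

We may therefore rename $\xi_C$ as $\mathbf U(C)$. This is the process in which the slots with context $C$ are released. Nodes that cease to be relevant do not affect the remaining ones and can be summed out. So the step preserves the law of $Y_j$. The latents of $Y_j$ keep the label $M$, since $Y_j$ is neither in $C$ nor a leak.

After the last step, condition 2 of the test lets us likewise rename the coordinates of $\xi_\emptyset$ that are in use as true latents, labeled $M'$. What remains is the expert's process on $An(Y_j)$, with some c-components following $M'$. The others, including that of $Y_j$, follow $M$.

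Apply Lemma A to $D=An(Y_j)\setminus\{Y_j\}$, whose c-factor is a marginal of $P(\mathbf O)$. It shows that our process agrees with $P^M$ on every outcome to which it gives positive probability. Both are probability distributions, so they are equal. ∎

## Appendix B. Proof of Theorem 2

An unfolding has at most $m(|\mathbf O|+1)$ non-latent nodes. A plan and its release sequences can be checked in polynomial time. By Theorems 1 and 3, both problems are in NP.

For hardness, take a 3-CNF formula with three distinct variables in each clause. Index literal occurrences by $(c,i)$, where $c$ is a clause and $i\in\mathbb Z/3$.

Create observations $Z_{c,0},Z_{c,1},Z_{c,2}$ sharing one latent. Create an action $X_{c,i}$ sharing a latent $U_{c,i}$ with $Z_{c,i}$. For each complementary pair of occurrences $(c,i),(d,k)$, create an observation $W$ that shares one new latent with $Z_{c,i+1}$ and another with $Z_{d,k+1}$. All observations precede all actions. Add these rewards:

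- (a) For each $(c,i)$, one with parents $X_{c,i},Z_{c,i}$.
- (b) For each $c$, one with parents $X_{c,0},X_{c,1},X_{c,2}$.
- (c) For each complementary pair, one with parents $X_{c,i},X_{d,k},W$.
- (d) For each $(c,i)$, one with parent $X_{c,i}$, sharing a separate new latent with each $Z_{d,k}$, $d\ne c$.

The only unfolding is $\mathcal G$ itself, and every on-time plan is grounded. Private slots have empty contexts. Write $C_{c,i}$ for the context of $(X_{c,i},U_{c,i})$, and call $(c,i)$ *selected* if $Z_{c,i+1}\in C_{c,i}$.

Suppose the plan is valid. By (a), $C_{c,i}$ contains $Z_{c,i}$. By (d), it contains no $Z_{d,k}$ with $d\ne c$. The first context released in (b) contains all three observations of its clause, so each clause has a selected occurrence.

If two complementary occurrences were selected, test (c) would force both contexts to contain their $W$. The first one released would then have to contain the adjacent observation of the other clause, a contradiction. Setting the selected literals true therefore satisfies the formula.

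Conversely, take a satisfying assignment and one true occurrence $(c,i)$ in each clause. Let $C_{c,i}$ consist of the clause's three observations and the nodes $W$ belonging to $(c,i)$. Put

$$C_{c,i+2}=\{Z_{c,i+1},Z_{c,i+2}\},\qquad C_{c,i+1}=\{Z_{c,i+1}\}.$$

Only the chosen occurrences are selected. Tests (a) and (d) pass in one step. Test (b) passes by releasing the contexts in decreasing size.

In test (c), at most one of the two occurrences is selected. Their contexts share no latent, and each either contains $W$ or is not adjacent to it. Both can be released. ∎

## Appendix C. Proof of Theorem 3

We prove both parts together. A random parameter $\theta$, hidden from the imitator, selects the SCM. For part 1, $\theta$ is constant throughout, and Case 4 below does not arise.

### C.1 Games with menus

Fix an unfolding and an assignment $\tau=(C_a)$ of contexts, not necessarily on time. The *input* of a set $C$ of environment nodes consists of $\mathbf U(C)$ and the values on $An(C)$.

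A *$\tau$-game* has independent finite latents, an independent finite parameter $\theta$, and the following data.

- Each slot $a$ has a finite set of *moves* and a *secret* move $t_a$, which is a function of $U_a$. The value of a simulated node is the tuple of its moves.
- Each environment node computes its value from $\theta$, its latent parents and the values of its strict ancestors. Rewards are bits.
- Each slot with $C_a\neq\emptyset$ has a *menu* $F_a$. This is a set of moves, computed from $\theta$ and the input of $C_a$, that always contains $t_a$.

Nodes are processed in temporal order, and a player chooses all moves. The player sees the values of environment nodes other than rewards, and sees $F_a$ immediately after the last node of $C_a$. The player *wins* if all rewards equal 1 and every menu is obeyed.

*Honest play* uses the secrets as moves. Its *transcript* consists of all non-reward values and all menus. The game is an *$\varepsilon$-trap* if:

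1. Honest play wins with probability at least $1-\varepsilon$.
2. Every strategy of the player wins with probability at most $\varepsilon$.
3. The honest transcript is independent of $\theta$.

### C.2 Keys and blacklists

The following construction transfers a menu to a smaller context. Suppose a slot $a$ in a game $\Gamma$ has move set $\mathcal X$, secret $t$ and menu $F=F(\alpha,\beta)$. Here $\alpha$ is the input of a smaller nonempty context $C$ for $a$. The input $\beta$ belongs to a *second party*, which is an environment node or a context sharing a latent $L$ with $C$. Where the inputs overlap, $F$ reads from $\beta$.

Let $\mathbb A$ be a finite abelian group. Add a uniform $g^*\in\mathbb A$ to $U_a$. Add to $L$ independent uniform elements $s(x,\alpha')$ and $s'(x,\alpha')$ of $\mathbb A$, for every move $x$ and every possible input $\alpha'$. Also add to $L$ a uniform ordering of the pairs $(x,\alpha')$.

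Given an offset $h\in\mathbb A$ computed from the values on $An(C)$, define *keys*

$$k(x)=s(x,\alpha)\quad(x\ne t),\qquad k(t)=g^*-h.$$

The slot now plays a pair $(x,g)$, whose second entry we call its *tag*. Its secret is $(t,g^*)$, and its menu is

$$\{(x,k(x)+h):x\in\mathcal X\}.$$

This menu contains the secret and is computable by $C$.

The second party forms a *blacklist* $B$. It has one entry for each pair $(x,\alpha')$, in the random order. The entry is $s(x,\alpha')$ if $x\notin F(\alpha',\beta)$, and $s'(x,\alpha')$ otherwise. Three properties hold.

**(K1)** *If $x\notin F$, then $k(x)\in B$.* Indeed $x\neq t$, because $t\in F$.

**(K2)** *A player of $\Gamma$ can generate the keys and $B$ with the correct law, at the correct times.* Whichever appears first is uniform, independently of the earlier play and of all hidden variables of $\Gamma$. When the second is due, the player has seen $F$. Conditional on the play so far and those hidden variables, its law is as follows.

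- If the keys came first, $B$ is a random shuffle of $(k(x))_{x\notin F}$ with fresh uniform elements.
- If $B$ came first, the keys for $x\notin F$ are its entries at uniformly random distinct positions. The other keys are fresh and uniform.

Both rules use only $F$ and what has already been shown.

**(K3)** *In honest play, conditional on all variables of $\Gamma$, the law of $(g^*,(k(x))_{x\ne t},B)$ depends only on $t$ and $F$. Moreover, $B$ is independent of $g^*$.* This follows from the same description.

We also need a **slot variant**. Suppose the larger context is $C_b\supsetneq C$ for another slot $b$, and $U_b\in\mathbf U(C)$. Give $b$ an additional secret, consisting of a uniform array of $|\mathcal X|-1$ elements of $\mathbb A$. Use its entries as the keys $k(x)$ for $x\ne t$, in a fixed order of $\mathcal X$. Keep $k(t)=g^*-h$, and keep the menu of $a$ as above.

The blacklist is now the array that $b$ plays. Its menu consists of the arrays $(k(x'))_{x'\ne x}$ with $x\in F$. The context $C_b$ can compute this menu, and the menu contains the secret array.

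Property (K1) holds whenever this menu is obeyed. For (K2), the keys are independent and uniform, and the new menu is a function of the keys and $F$. Property (K3) is immediate.

### C.3 Induction on contexts

**Lemma B.** *Suppose no plan on a given unfolding is valid (part 1), or none is both valid and grounded (part 2). Then every assignment $\tau$ has an $\varepsilon$-trap for every $\varepsilon>0$.*

*Proof.* Use downward induction on $\sum_a|C_a|$. Below, $\delta$ is chosen small and $N$ is chosen last and large.

**Case 1: some $C_a$ is late.** Let $t_a$ be uniform on $N$ values and let $F_a=\{t_a\}$. Make all other moves and observations trivial, and all rewards 1. The player moves before seeing the menu, and wins with probability $1/N$.

Assume from now on that all contexts are on time. If the test fails for a reward $Y$, perform release steps until none is possible. This leads to Case 2 or Case 3.

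**Case 2: no relevant slot is pending, but condition 2 fails at a slot $a$ with $C_a=\emptyset$.** The relevant nodes are now exactly $An(Y)$.

Suppose $U_a$ has an environment child $V\in An(Y)$. Take a trap with $C_a$ enlarged to $\{V\}$. Let $V$ append $F_a$ to its value, and let $Y$ check that $a$ obeys it. If $V=Y$, the reward computes $F_a$ itself. The menu can now be dropped.

Otherwise, $U_a=U_b$ for a released slot $b$ in $An(Y)$. Take a trap with $C_a$ enlarged to $C_b$. Give $b$ an additional move with secret $t_a$ and menu $F_a$. Let $Y$ check that this move equals the move of $a$, and drop the menu of $a$.

In both constructions the player gains no information, and winning implies winning the original game. Honest play passes the new checks, and its transcript is a function of the old one.

**Case 3: the set $\mathcal A$ of relevant pending slots is nonempty, and each has a leak.** Choose one leak for each $a\in\mathcal A$, and define an assignment $\tau^a$ by enlarging only $C_a$.

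If the leak is an environment node $V$, enlarge $C_a$ to $C_a\cup\{V\}$.

If the leak is a released slot $b$, enlarge $C_a$ to $C_b$. To see that $C_a\subsetneq C_b$, consider the step that released $C_b$. All of $C_a$ was relevant then, and the two contexts share $U_b$. Since $C_a$ is connected and $C_b$ had no leak, $C_a\subseteq C_b$. They differ because $a$ is still pending.

Take a $\delta$-trap $\Gamma^a$ for each $\tau^a$. Run these games side by side with independent randomness, taking products of menus and conjunctions of rewards.

In $\Gamma^a$, replace the menu $F^a$ of slot $a$ using Section C.2. If the leak is a node $V$, it is the second party and appends the blacklist to its value. If $V=Y$, it keeps the blacklist for its own use. If the leak is a slot, use the slot variant. Write $x_a,g_a,k_a,B_a$ for the move, tag, keys and blacklist. Every menu now belongs to a context of $\tau$.

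It remains to choose the group and the offsets. The length $n_a$ of $B_a$ depends only on $\Gamma^a$. Put

$$I=\prod_{a\in\mathcal A}\{1,\dots,n_a\},\qquad \mathbb A=(\mathbb Z/N)^I.$$

Set $C_Y=\{Y\}$. By the definition of relevance, for each $a\in\mathcal A$ we can choose $\rho(a),\sigma(a)\in\mathcal A\cup\{Y\}$ such that

- the node of $a$ lies in $An(C_{\rho(a)})$;
- the node of its leak lies in $An(C_{\sigma(a)})$.

Contexts are on time, so $\rho(a)$ is strictly later than $a$. In particular, some $a_0$ has $\rho(a_0)=Y$.

For $r\in\mathcal A\cup\{Y\}$ and $p\in I$, define

$$h_r(p)=\sum_{a:\rho(a)=r}g_a(p)-\sum_{a:\sigma(a)=r}B_a[p_a](p),$$

where $B_a[i]$ is entry $i$ of $B_a$. Each $h_r$ is computable by $C_r$. Slot $a$ uses the offset $h_a$. The reward $Y$ additionally rejects if $h_Y(p)=0$ for some $p$.

If the menus are obeyed, then $g_a=k_a(x_a)+h_a$. Summing the definitions of all the $h_r$ gives

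$$h_Y(p)=\sum_{a\in\mathcal A}\big(k_a(x_a)-B_a[p_a]\big)(p). \tag{4}$$

If every chosen key is on its blacklist, take $p_a$ to be its position. Then (4) vanishes and $Y$ rejects. By (K1), winning therefore requires $x_a\in F^a$ for some $a$, and hence requires winning $\Gamma^a$.

For a fixed $a$, a player of $\Gamma^a$ can simulate everything visible in the combined game. It generates the other games and their tables privately, and uses (K2) for its own. The offsets of slots depend only on visible values. So any strategy wins the combined game with probability at most $|\mathcal A|\delta$.

In honest play, $h_Y(p)$ contains the uniform term $g^*_{a_0}(p)$, which is independent of its other terms. Honest play thus loses with probability at most $|\mathcal A|\delta+|I|/N$. By (K3), its transcript can be generated from the transcripts of the $\Gamma^a$, so it is independent of their parameters. This completes Case 3.

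**Case 4: the plan is valid, but groundedness fails at $A=An(C_a)$.** We first build a $\tau$-game with an *alarm*, which is a bit computed from the values on $A$. Honest play will never raise it. Any strategy will win without raising it with probability at most $2\delta$.

The failure of groundedness gives a slot $b$ at a node of $A$ and a path

$$U_b=L_0\to V_1\leftarrow L_1\to\cdots\to V_r\leftarrow L_r,\qquad r\ge0,$$

with all $V_i\in A\cap C_b$, such that one of the following holds:

- (i) $L_r$ has an environment child $V\in A\setminus C_b$.
- (ii) $L_r=U_{b'}$ for a slot $b'$ at a node of $A$, with $C_{b'}\not\subseteq C_b$.

If $C_b$ is empty, then $r=0$. Use the constructions of Case 2, with the new check raising the alarm instead of changing a reward.

Otherwise, enlarge $C_b$ by adding $V$ in (i), or $C_{b'}$ in (ii), and take a $\delta$-trap. Apply Section C.2 to $b$, with $L=L_r$, $h=0$ and $\mathbb A=\mathbb Z/N$. We modify the construction so that $g^*$ is never blacklisted.

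Store in $L_r$ the differences $s-g^*$ and $s'-g^*$ in place of $s$ and $s'$. They are uniform and independent of $g^*$, and $C_b$ can still compute the keys. Put $\omega_0=g^*$, and add an independent uniform $\omega_i$ to $L_i$ for $1\le i\le r$. Node $V_i$ appends $\omega_{i-1}-\omega_i$ to its value. Then $\Delta=g^*-\omega_r$ is computable from the values on $A$, and the second party can compute the shifted list $B-\Delta$.

- In (i), $V$ appends $B-\Delta$ to its value. The alarm is raised if the tag of $b$ lies in $B$.
- In (ii), $b'$ gets an additional move $y$ with secret $\omega_r$. Its menu is the complement of $B-\Delta$. The alarm is raised if $y+\Delta$ differs from the tag of $b$.

In both cases, winning without an alarm implies winning the original trap, by (K1). The values $\omega_{i-1}-\omega_i$ are independent of the keys and $B$. By (K2), this event has probability at most $\delta$.

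Now condition all differences stored in $L_r$ to be nonzero. This changes only the law of $L_r$. For large $N$ the conditioning event has probability at least $1/2$, so the bound becomes $2\delta$. We now always have $g^*\notin B$. Thus the menu in (ii) contains its secret, and honest play never raises the alarm.

Given $t$ and $F$, the honest keys and blacklist are generated as before, except that fresh elements are uniform among those different from $g^*$. The honest transcript therefore remains independent of $\theta$.

Finally, we penalize the alarm. Give slot $a$ an additional uniform secret $t'\in\mathbb Z/N$. Add $n$ independent uniform decoys to $U_a$, and add $n$ independent uniform elements $\theta'_1,\dots,\theta'_n$ to $\theta$. The menu for the new move consists of $t'$ and the decoys if there is no alarm. If there is an alarm, it consists of $t'$ and the $\theta'_i$. A reward descending from the node of $a$ rejects if this move equals some $\theta'_i$.

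By exchangeability, the probability of winning with an alarm is at most $1/(n+1)$. The new menu can be simulated from the visible alarm, so the earlier bound still holds. Every strategy thus wins with probability at most $2\delta+1/(n+1)$.

Honest play loses with probability at most $\delta+n/N$, and its transcript never uses the $\theta'_i$. Taking $n$ large and then $N$ large completes the proof. ∎

### C.4 Induction on commitments

When all contexts are empty, Lemma B gives a trap with no menus. To turn it into an SCM on $\mathcal G$, we must prevent actual observations from revealing the secrets of their imagined copies.

Call an SCM *recording* if the value of each observed variable consists of a symbol and a record of its parents' values. A policy chooses the entire value of an action, so it may forge the record. For each directed path from a variable $W$ to $Y_j$, the inputs of $Y_j$ then contain a claimed value of $W$.

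An episode is an *$R$-success* if:

- all rewards equal 1;
- for each $j$ and each observed $W\in An(Y_j)$, all claims about $W$ agree on one value $W^j$;
- $W^j$ is the actual value of $W$ for every observed $W\in R_j$.

On this event, $W^j=W^k$ whenever $W\in An(R_j\cap R_k)$, since both are recorded in the same actual value. So each non-reward node of $\mathcal H_R$ has a well-defined claim.

**Lemma C.** *Under the hypothesis of either part of Theorem 3, for every $R$ and $\varepsilon>0$ there is a random recording SCM $M_\theta$, with binary rewards, such that:*

- *$P(\mathbf O)$ does not depend on $\theta$;*
- *the expert collects all rewards with probability at least $1-\varepsilon$;*
- *every policy achieves an $R$-success with probability at most $\varepsilon$.*

*Proof.* Use downward induction on $\sum_j|R_j|$. Let $\mathcal V$ be the set of imagined copies of non-actions in $\mathcal H_R$.

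For $c\in\mathcal V$, choose a subgraph $j$ containing it, and let $W_c$ be its original. Form $R^c$ by adding $W_c$ to $R_j$ and closing under parents of non-actions. This commitment is strictly larger. Let $M^c$ be its model from the induction hypothesis, with error $\delta$.

Let $M^\circ$ run all the $M^c$ independently, with conjunctions as rewards. Write $o_c$ for the value of $W_c$ in $M^\circ$. Let $J$ be the product, over $c\in\mathcal V$, of the domains of the $o_c$. If $\mathcal V$ is empty, $M^\circ$ is trivial and $J$ has one element.

By Lemma B, take a $(\delta/|J|)$-trap $\Gamma$ on $\mathcal H_R$ with no menus. Extend $M^\circ$ by an independent run of $\Gamma$ for each $\mu\in J$. The symbol of an observed variable gains one entry for each run $\mu$ and each of its copies $c$:

- If $c\in\mathcal V$, the entry is the tuple of its secrets when $o_c=\mu_c$, and a blank otherwise.
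- If $c$ is a copy of an action, the expert's entry is the tuple of its secrets.
- If $c$ is an environment node, the entry is computed as in $\Gamma$. The entries of its ancestors are read from the record along fixed paths. If any is blank, the result is blank.

A reward checks every run $\mu$ for which the claimed $o_c$ equals $\mu_c$ at all of its ancestors $c\in\mathcal V$. In each such run, it requires that no ancestor's entry is blank and that its reward in $\Gamma$ equals 1. It also requires its reward in $M^\circ$ to equal 1.

For the expert, every checked run agrees with honest play on the reward's ancestors. The expert therefore fails with probability at most $(|\mathcal V|+1)\delta$. Its observed values are functions of those in $M^\circ$ and the honest transcripts, so their law does not depend on the parameters.

Now fix a policy. On an $R$-success, let $\mu^*_c$ be the claimed value of $o_c$ at the copy $c$. There are two possibilities.

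*Some $\mu^*_c$ equals the actual $o_c$.* Then the claim at $c$ is true in $M^c$. Non-actions record their parents truthfully, so the claims at all nodes added to form $R^c$ are also true in $M^c$. Thus $M^c$ has an $R^c$-success.

A policy for $M^c$ can simulate the rest of the construction, which uses only observed values and independent randomness. This possibility therefore has probability at most $|\mathcal V|\delta$.

*Every $\mu^*_c$ differs from the actual $o_c$.* Fix $\mu\in J$, and consider the event that this possibility occurs with $\mu^*=\mu$. We define a strategy for $\Gamma$ that runs the policy internally.

The strategy simulates $M^\circ$ and all runs other than $\mu$. In run $\mu$, it supplies blanks for the copies in $\mathcal V$, and supplies the environment entries shown by $\Gamma$. When the policy takes a real action, the strategy plays the entry of that action and of each imagined node placed just before it. It reads these from the action's value, replacing blanks arbitrarily.

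Couple this simulation with the actual episode by using the same latents, parameters and coins. On the event in question:

- the actual entries of all copies in $\mathcal V$ are blank in run $\mu$;
- every reward checks run $\mu$, so no claimed entry in that run is blank;
- every entry that a real node records about an ancestor equals that ancestor's claim.

By induction on time, the two processes coincide on this event, and the strategy wins $\Gamma$. The event therefore has probability at most $\delta/|J|$.

Summing over $\mu$, the policy achieves an $R$-success with probability at most $(|\mathcal V|+1)\delta$. Choose $\delta=\varepsilon/(|\mathcal V|+1)$. ∎

To finish, apply Lemma C to the smallest commitment. In it, $R_j$ consists of $Y_j$ and the nodes with a directed path to $Y_j$ that has no action after its first node. Let each reward also check that its claims agree. The expert always passes this check.

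Records along such a path are truthful. Any episode in which a policy collects all rewards is therefore an $R$-success. This proves Theorem 3. ∎
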